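\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Lstar}{L^\star}
\newcommand{\Lbar}{\overline{L}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\reg}{Reg}
\renewcommand{\epsilon}{\varepsilon}

\title{Small Loss Bounds for Separated Function Classes:\\
A Proof by Completing the Square}
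\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Follow the Perturbed Leader turns an optimization oracle into an online learner. Block and Shetty (2025) gave a small-loss regret bound for its Gaussian version on $\rho$-separated function classes, which they derived from a stability theorem for minimizers of Gaussian processes. We prove their bound from scratch in about a page, for the same algorithm and under the same hypotheses, with smaller constants and no dependence on the horizon. The idea is to compare the learner with a leader who sees one round ahead and also pays a quadratic penalty. After completing a square, this comparison is a translation of the noise. The penalty also repairs a gap: for functions of unequal norm, the stability inequality in the original proof is false. The same identity yields a corrected version of the accompanying privacy theorem.
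\end{abstract}

\section{Introduction}\label{sec:intro}

When a function class $\cF$ is too large to enumerate, a learner may still be able to minimize an empirical loss over it. Follow the Perturbed Leader (FTPL) builds an online algorithm from this primitive by minimizing the past loss plus noise \citep{kalai2005}. Ideally its regret obeys a \emph{small-loss bound}, growing with the loss $\Lstar$ of the best function in $\cF$ and not with the number of rounds $T$.

The usual route to such a bound is to show that no function is much likelier to be the perturbed leader before a loss is revealed than after \citep{kalai2005,hutter2005,wang2022}, a property closely related to differential privacy \citep{abernethy2019}. \citet{block2025} take this route for Gaussian noise, assuming only that distinct functions are at distance at least $\rho$ in an empirical $L^2$ norm. Their argument conditions a Gaussian process on the location and value of its minimum, truncates its supremum, and passes to an auxiliary process to remove a lower bound on the variances.

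We show that these steps disappear if one changes the sequence to which the learner is compared. Our comparison sequence minimizes the perturbed loss plus a multiple of $\norm{f}^2$. This term appears only in the analysis. It gives the following results.
\begin{itemize}
\item We give an elementary, self-contained proof of the main theorem of \citet{block2025}, their Theorem~1, and remove its $\log T$ factors (Theorem~\ref{thm:online}).
\item We show that their stability lemma and their privacy theorem fail on a class of three constant functions (Proposition~\ref{prop:counter}). One additional Gaussian variable restores privacy for all separated classes, and no change is needed for binary ones (Theorem~\ref{thm:privacy}).
\end{itemize}
Translating the noise along the selected point is an idea of \citet{neel2020}, who modify their algorithm so that all points have the same norm. Our contribution is to see that, for regret, the term left over when norms differ can be moved into the comparison sequence, where it is paid for once and not in every round.

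Section~\ref{sec:prelims} fixes the setting and Section~\ref{sec:main} states the results. The entire proof of the regret bound is in Sections~\ref{ssec:stability} and~\ref{ssec:online}. Further related work is discussed in Appendix~\ref{app:related}.

\section{Preliminaries and $\rho$-Separation}\label{sec:prelims}

\paragraph{Online Learning.}
Let $\cF$ be a class of functions $\cX\to[-1,1]$ and let $\ell$ be a loss with values in $[0,B]$, where $B>0$. In round $t$ the learner picks $f_t\in\cF$ and the adversary picks an example $(x_t,y_t)$. The adversary may use the whole past, but not the randomness that the learner draws in round $t$. We write
\[
\ell_t(f)=\ell(f(x_t),y_t),\quad L_t=\sum_{s\le t}\ell_s,\quad
\Lstar=\min_{f\in\cF}L_T(f),\quad \reg_T=\sum_{t=1}^T\ell_t(f_t)-\Lstar .
\]

\paragraph{Differential Privacy.}
A randomized map $S\mapsto\fhat_S\in\cF$ is $(\epsilon,\delta)$-differentially private if $\pp(\fhat_S\in O)\le e^\epsilon\,\pp(\fhat_{S'}\in O)+\delta$ whenever $O\subseteq\cF$ and the datasets $S,S'$ differ in one example \citep{dwork2014}.

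\paragraph{Separation.}
Fix points $Z_1,\dots,Z_m\in\cX$. Inside Euclidean norms and inner products, a function $f$ stands for the vector $m^{-1/2}(f(Z_1),\dots,f(Z_m))$, so that $\norm{f}\le1$.

\begin{definition}[\citealp{block2025}]
For $\rho>0$, the class $\cF$ is \emph{$\rho$-separated} by $Z_1,\dots,Z_m$ if $\norm{f-g}\ge\rho$ for all distinct $f,g\in\cF$.
\end{definition}

A separated subset of the unit ball is finite, and we assume $|\cF|\ge2$ since otherwise there is nothing to prove. In each perturbed objective below, two distinct functions tie only when the noise lies on a hyperplane. Minimizers are therefore unique outside a Lebesgue null set, which we ignore. We write $\varphi$ for the standard Gaussian density in any dimension.

\section{Main Results}\label{sec:main}

\subsection{The Small-Loss Bound}

In each round, Gaussian FTPL draws a fresh $\xi\sim\mathcal N(0,I_m)$ and makes one oracle call to play
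\begin{equation}\label{eq:ftpl}
f_t(\xi)=\argmin_{f\in\cF}\big\{L_{t-1}(f)+\eta\inprod{\xi}{f}\big\}.
\end{equation}
This is Algorithm~1 of \citet{block2025}, unchanged.

\begin{theorem}\label{thm:online}
Let $\cF:\cX\to[-1,1]$ be $\rho$-separated by $Z_1,\dots,Z_m$ and let $\ell$ take values in $[0,B]$. Put $c=B/\rho^2$ and $r=\sqrt{2\log(2|\cF|)}$. If the learner plays \eqref{eq:ftpl} with $\eta=2cr+\sqrt{2c\Lbar}$ and $\ee[\Lstar]\le\Lbar$, then
\begin{equation}\label{eq:ours}
\ee[\reg_T]\le\frac{8\sqrt{B\log(2|\cF|)\,\Lbar}}{\rho}+\frac{27B\log(2|\cF|)}{\rho^2}.
\end{equation}
\end{theorem}

\paragraph{Comparison to \citet{block2025}.}
Their Theorem~1 states that, for some $\eta$,
\begin{equation}\label{eq:theirs}
\ee[\reg_T]\le1+\frac{16\sqrt{B\log(2T|\cF|)\,\Lstar}}{\rho}+\frac{64B\log(2T|\cF|)}{\rho^2}.
\end{equation}
Their $\eta$ is also tuned using $\Lstar$. Taking $\Lbar=\Lstar$ in \eqref{eq:ours} gives \eqref{eq:theirs}.

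They write the range of the loss as $[-B,B]$, having defined losses to be nonnegative. If negative values are allowed, $\Lstar$ must be measured from a baseline, since subtracting a constant from $\ell$ can make $\Lstar$ negative without affecting the regret. Our proof treats the $\ell_t$ as arbitrary bounded nonnegative functions on $\cF$, so it applies to $\ell_t-\min_f\ell_t(f)\in[0,2B]$. This shift changes neither the plays nor the regret. As $8\sqrt2<16$ and $54<64$, the bound \eqref{eq:theirs} then holds for signed losses too, with $\Lstar$ computed from the shifted losses.

The original proof of \eqref{eq:theirs} rests on their Lemma~1, which yields
\begin{equation}\label{eq:old}
\pp(f_t=f)\le C\cdot\pp(f_{t+1}=f)+\delta
\end{equation}
with $C\le2$ once $\eta$ is of order $\sqrt{\log(1/\delta)}$, the class and the loss being fixed. Separation alone does not imply this.

\begin{proposition}\label{prop:counter}
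There are a $1$-separated class of three functions and a $1$-Lipschitz loss with values in $[0,1]$ such that, for all $\eta\ge1$ and $\delta<1/(3\eta)$:
\begin{enumerate}
\item[(a)] on some sequence of examples, \eqref{eq:old} fails for every finite $C$;
\item[(b)] the minimizer of the cumulative loss plus $\eta\inprod{\xi}{f}$ is not $(\epsilon,\delta)$-differentially private for any finite $\epsilon$.
\end{enumerate}
\end{proposition}

The example is in Appendix~\ref{app:counter}. It explains why our proof compares $f_t$ with something other than $f_{t+1}$.

\subsection{Privacy}

Part (b) contradicts Theorem~2 of \citet{block2025} in its stated generality, so that theorem needs an amendment. For a dataset $S$ with cumulative loss $L_S$, draw $\zeta=(\xi,\xi_0)\sim\mathcal N(0,I_{m+1})$ and output
\begin{equation}\label{eq:erm}
\fhat_S(\zeta)=\argmin_{f\in\cF}\big\{L_S(f)+\eta\inprod{\xi}{f}+\eta\,\xi_0\norm{f}^2\big\}.
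\end{equation}
If all functions have the same norm, as in a $\{\pm1\}$-valued class, the last term has no effect and \eqref{eq:erm} is their perturbed minimizer. A $\{0,1\}$-valued class reduces to this case through $f\mapsto2f-1$, which only rescales $\eta$. In general \eqref{eq:erm} is one call to an oracle that accepts quadratic losses, of either sign, at the points $Z_i$.

\begin{theorem}\label{thm:privacy}
Let $\cF:\cX\to[-1,1]$ be $\rho$-separated by $Z_1,\dots,Z_m$, let $\ell$ take values in $[0,1]$, and put $\cG=\ee\max_{f\in\cF}\inprod{\xi}{f}$. Let $\epsilon,\delta,\beta\in(0,1]$. Then \eqref{eq:erm} is $(\epsilon,\delta)$-differentially private whenever
\[
\eta\ge\frac{2}{\epsilon\rho^2}\Big(2\cG+2+\sqrt{10\log(1/\delta)}\Big).
\]
Moreover, for every $S$, with probability at least $1-\beta$,
\[
L_S(\fhat_S)-\min_{f\in\cF}L_S(f)\le\eta\Big(\cG+1+\sqrt{10\log(1/\beta)}\Big).
\]
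\end{theorem}

For $\beta,\delta\le1/2$, learning to accuracy $\alpha$ thus takes the non-private sample size for uniform convergence, plus
\[
O\left(\frac{\big(\cG+\sqrt{\log(1/\delta)}\big)\big(\cG+\sqrt{\log(1/\beta)}\big)}{\alpha\epsilon\rho^2}\right)
\]
examples. This is the rate obtained by combining the statements of Lemmas~2 and~3 of \citet{block2025}; their Theorem~2 displays it without the cross terms.

\section{Analysis}\label{sec:analysis}

\subsection{Stability by Completing the Square}\label{ssec:stability}

Fix any functions $\ell_1,\dots,\ell_T:\cF\to[0,B]$, and recall that $c=B/\rho^2$. We compare $f_t$ with the penalized leader
\[
g_t(\xi)=\argmin_{g\in\cF}\big\{L_t(g)+R_\xi(g)\big\},
\qquad\text{where}\qquad
R_\xi(g)=\eta\inprod{\xi}{g}+c\norm{g}^2 .
\]
Let $\lambda=2c/\eta$ and $M=M(\xi)=\max_{f\in\cF}|\inprod{\xi}{f}|$.

\begin{lemma}\label{lem:stability}
For every $t$ and every $f\in\cF$, we have $\pp(f_t=f)\le\ee\big[e^{\lambda M}\,\ind\{g_t=f\}\big]$.
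\end{lemma}

\begin{proof}
Expanding $\norm{g-f}^2$ shows that, for all $g\in\cF$,
\[
L_t(g)+R_\xi(g)
=\Big[L_{t-1}(g)+\eta\inprod{\xi+\lambda f}{g}\Big]
+\Big[\ell_t(g)+c\norm{g-f}^2\Big]-c\norm{f}^2 .
\]
The second bracket is minimized at $g=f$: there it is at most $B$, and elsewhere it is at least $c\rho^2=B$. If $f_t(\xi+\lambda f)=f$, then $f$ minimizes the first bracket as well, and so $g_t(\xi)=f$. Therefore
\[
\pp(f_t=f)=\int\ind\{f_t(\xi+\lambda f)=f\}\,\varphi(\xi+\lambda f)\,d\xi
\le\int\ind\{g_t(\xi)=f\}\,\varphi(\xi+\lambda f)\,d\xi .
\]
Finally, $\varphi(\xi+\lambda f)=\varphi(\xi)\,e^{-\lambda\inprod{\xi}{f}-\lambda^2\norm{f}^2/2}\le\varphi(\xi)\,e^{\lambda M}$.
\end{proof}

\subsection{Online Learning Proof}\label{ssec:online}

What remains is the Be-the-Leader telescoping of \citet{kalai2005} and the usual moment bound for a maximum of Gaussians \citep[Section~2.5]{boucheron2013}. We include both.

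\begin{proof}[Proof of Theorem~\ref{thm:online}]
Keep the losses fixed and let $\Phi_t=\min_g\{L_t(g)+R_\xi(g)\}$. Since $\Phi_t-\ell_t(g_t)=L_{t-1}(g_t)+R_\xi(g_t)\ge\Phi_{t-1}$,
\[
\sum_{t=1}^T\ell_t(g_t)\le\Phi_T-\Phi_0\le\Lstar+\max R_\xi-\min R_\xi\le\Lstar+c+2\eta M .
\]
Multiplying Lemma~\ref{lem:stability} by $\ell_t(f)\ge0$ and summing over $f$ and $t$ gives
\begin{equation}\label{eq:master}
\sum_{t=1}^T\ee_\xi[\ell_t(f_t(\xi))]\le\ee_\xi\big[e^{\lambda M}(\Lstar+c+2\eta M)\big].
\end{equation}

We claim that $M$ may be replaced by $r$ on the right. Bounding a maximum by a sum gives $\ee e^{rM}\le2|\cF|e^{r^2/2}=e^{r^2}$, so Jensen's inequality gives $\ee e^{sM}\le e^{sr}$ for $0\le s\le r$. Since $\eta\ge2cr$ and $r^2\ge2$, we have $\lambda+1/r\le2/r\le r$. Hence $\ee e^{\lambda M}\le e^{\lambda r}$, and the inequality $M\le re^{M/r-1}$ gives $\ee[Me^{\lambda M}]\le re^{\lambda r}$. This proves the claim.

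Because $\lambda r\le1$, we have $e^{\lambda r}\le1+2\lambda r=1+4cr/\eta\le3$. Thus
\begin{equation}\label{eq:fixed}
\sum_{t=1}^T\ee_\xi[\ell_t(f_t(\xi))]
\le\Big(1+\frac{4cr}{\eta}\Big)(\Lstar+c+2\eta r)
\le\Lstar+\frac{4cr\Lstar}{\eta}+2\eta r+8cr^2+3c .
\end{equation}
This holds for every loss sequence, including the one that an adaptive adversary produces. As the noise is fresh, the $t$-th summand on the left is then the learner's expected loss given the past and $\ell_t$. Taking expectations in \eqref{eq:fixed} and substituting $\eta=2cr+\sqrt{2c\Lbar}$,
\[
\ee[\reg_T]\le4r\sqrt{2c\Lbar}+12cr^2+3c
\le8\sqrt{c\log(2|\cF|)\,\Lbar}+27c\log(2|\cF|).\qedhere
\]
\end{proof}

\subsection{Differential Privacy Proof}

Here we use Gaussian concentration \citep[Theorem~5.8]{boucheron2013}: if $\zeta$ is standard Gaussian and $U$ is a finite set of vectors of norm at most $\sigma$, then with probability at least $1-\delta$,
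\begin{equation}\label{eq:conc}
\max_{u\in U}\inprod{\zeta}{u}\le\ee\max_{u\in U}\inprod{\zeta}{u}+\sigma\sqrt{2\log(1/\delta)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Let $S,S'$ differ in one example. Put $a=2/(\eta\rho^2)\le1/2$ and $u_f=a(-2f,1)\in\rr^{m+1}$, so that $\norm{u_f}\le\sqrt5\,a$. Up to a constant, replacing $(S,\zeta)$ by $(S',\zeta+u_f)$ adds to the objective in \eqref{eq:erm} the function
\[
g\mapsto L_{S'}(g)-L_S(g)+\frac{2}{\rho^2}\norm{g-f}^2 .
\]
This is at most $1$ at $g=f$ and at least $1$ elsewhere. Hence $\fhat_S(\zeta)=f$ implies $\fhat_{S'}(\zeta+u_f)=f$.

We have $\ee\max_f\inprod{\zeta}{u_f}=2a\cG$. By \eqref{eq:conc}, on an event $E$ of probability at least $1-\delta$, every $f$ satisfies
\[
\log\frac{\varphi(\zeta)}{\varphi(\zeta+u_f)}
=\inprod{\zeta}{u_f}+\frac{\norm{u_f}^2}{2}
\le a\Big(2\cG+\sqrt{10\log(1/\delta)}+\frac{5a}{2}\Big)\le\epsilon .
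\]
Translating by $u_f$ gives $\pp(\fhat_S=f,\,E)\le e^\epsilon\,\pp(\fhat_{S'}=f)$. Summing over $f\in O$ and adding $\pp(E^c)$ proves privacy.

For accuracy, let $h$ minimize $L_S$ and put $w_f=(h-f,\norm{h}^2-\norm{f}^2)$. Optimality in \eqref{eq:erm} gives $L_S(\fhat_S)-L_S(h)\le\eta\max_f\inprod{\zeta}{w_f}$. The maximum has mean at most $\cG+\ee|\xi_0|\le\cG+1$, and $\norm{w_f}\le\sqrt5$. Apply \eqref{eq:conc} with $\beta$ in place of $\delta$.
\end{proof}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Translating the noise.}
Proving multiplicative stability by shifting the perturbation goes back to \citet{kalai2005} and \citet{hutter2005}. The two arguments closest to Lemma~\ref{lem:stability} are those of \citet{wang2022} and \citet{neel2020}. The former use Laplace noise and assume, under the name $\gamma$-approximability, that a shift preserving the leader exists. Their Lemma~1 already shows that a separation-type condition can leave the ratio of consecutive probabilities infinite, the phenomenon behind Proposition~\ref{prop:counter}. The latter prove privacy for Gaussian noise on a separated set by lifting the set to a sphere, which changes the objective given to the oracle. For classes of constant norm, our privacy proof is essentially theirs. Neither argument covers \eqref{eq:ftpl} on a general separated class: in Appendix~\ref{app:counter}, no shift of the noise makes the old leader the unique new one.

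\paragraph{Quadratic terms.}
A quadratic regularizer is a standard part of objective perturbation for convex losses \citep{chaudhuri2011}, and \citet{abernethy2019} obtain small-loss bounds from that algorithm. In Theorem~\ref{thm:online} the losses need not be convex and the learner does not regularize. The map $f\mapsto(f,\norm{f}^2)$ in \eqref{eq:erm} is the classical paraboloid lifting for Voronoi diagrams \citep{edelsbrunner1986}. Random quadratic perturbations of a different form are used for privacy by \citet{cortild2026}.

\paragraph{Other analyses of Gaussian FTPL.}
The conditioning argument of \citet{block2025} develops those of \citet{block2022,block2024}, and it is the only earlier argument for \eqref{eq:theirs} that we know. \citet{negrea2026} prove $\sqrt T$ bounds for linear rewards through the Hessian of a potential. Their bounds typically require a normal-cone condition, which in our notation reads $\inprod{f}{g}\le\norm{f}^2$ and which Theorem~\ref{thm:online} does not need. \citet{buzaglo2026} and \citet{voitovych2026} perturb the observed contexts and need no separation, but assume i.i.d.\ and smoothed contexts, respectively. The latter also give an $\Lstar$ bound in their setting.

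\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $\cF$ consist of the constant functions $-1,0,1$, which are $1$-separated by a single point, and let $\ell(\widehat y,y)=\big||\widehat y|-|y|\big|$. Suppose that all labels lie in $\{0,1\}$, and let $k$ be the number of zeros minus the number of ones. Up to a constant, the perturbed objective is $k|f|+\eta\xi f$. If $k\le0$, the minimizer is almost surely not $0$. If $k=1$, the minimizer is $0$ with probability
\[
\pp(|\xi|<1/\eta)\ge\frac{2\varphi(1)}{\eta}>\frac1{3\eta}>\delta .
\]
For (a), take $y_1=0$ and $y_2=1$. Then $\pp(f_2=0)>\delta$ while $\pp(f_3=0)=0$. For (b), take a dataset of any odd size with $k=1$ and change one label from $0$ to $1$, which makes $k=-1$. \qed

\medskip
The example also locates a gap in Appendix~B of \citet{block2025}. The last step there bounds the smaller of the two ratios $\widetilde K(f,g)/\widetilde K(f,f)$ and $\widetilde K(f,g)/\widetilde K(g,g)$ for an auxiliary kernel $\widetilde K$, whereas the argument needs the ratio normalized at the minimizer. Here $\widetilde K(f,g)=(fg+1)/2$, and when the minimizer is $0$ that ratio equals $1$ for every competitor.

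\end{document}
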